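# A DIMENSION-FREE RATE FOR GIBBS SAMPLING OF STRONGLY CONVEX ENERGIES WITH LIPSCHITZ NONSMOOTH TERMS, WITH APPLICATIONS TO TV DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate descent can stop short of the minimizer of a nonsmooth convex energy, as the median iteration of Li and Osher does in total variation (TV) denoising. We study its randomized version, the Gibbs sampler at temperature $T$. Let $E=J+G+\sum_iF_i(x_i)$ be a sum of convex terms, where $J$ is $L$-Lipschitz in each coordinate and $G$ is $\mu$-strongly convex and $M$-smooth in each coordinate. We prove that a sweep in random order, or in checkerboard order when two colors suffice, multiplies the relative entropy by at most $e^{-1/K}$, where $K=40(M+L^2/T)/\mu$. The term $J$ need not be smooth or separable. For fixed parameters, isotropic and anisotropic TV denoising posteriors on $n$ pixels are therefore sampled to accuracy $\varepsilon$ with $O(n\log(n/\varepsilon))$ one-pixel draws. Lowering $T$ gives almost sure convergence to the minimizer. In contrast, vanishing perturbations of the pixel values that are independent of the data fail to repair the median iteration for almost every image whose minimizer has two equal neighbors.

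**Key words.** Gibbs sampler, coordinate descent, median formula, TV denoising, relative entropy.

**AMS subject classifications.** 60J22, 65C05, 90C25, 94A08.

## 1. Introduction

For $v_1\le\dots\le v_d$, weights $w_j\ge0$ and $\lambda>0$, Li and Osher [1] proved that

$$\arg\min_{x\in\mathbb R}\sum_{j=1}^d w_j|x-v_j|+\lambda(x-f)^2=\operatorname{median}\{v_1,\dots,v_d,p_0,\dots,p_d\},\tag{1.1}$$

where $p_m=f+\frac1{2\lambda}\big(\sum_{j>m}w_j-\sum_{j\le m}w_j\big)$. They used this formula to minimize, one pixel at a time, the Rudin–Osher–Fatemi (ROF) energy [2] on a weighted graph,

$$E(u)=\sum_{\{i,j\}}w_{ij}|u_i-u_j|+\lambda\sum_{i=1}^n(u_i-f_i)^2.\tag{1.2}$$

The iteration can stick. On the 4-neighbor grid with unit weights, every constant image within $1/\lambda$ of $f$ in the maximum norm is a fixed point. Coordinate descent is reliable when the nonsmooth term is separable [3], and TV is not [4]. Li and Osher suggested small perturbations as a remedy [1, Remark 3.2]. We ask which perturbations work, and whether the number of sweeps can stay independent of the size of the image.

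We replace the minimizer along each coordinate by a draw from the conditional law of

$$\pi_T(dx)=Z_T^{-1}e^{-E(x)/T}\,dx.$$

This is the Gibbs sampler [5]. The measure $\pi_T$ is also of interest in itself, as the posterior of Bayesian TV restoration [6]. Experiments by Lucka [7] found single-coordinate samplers efficient for such posteriors.

Our main result, Theorem 2.1, gives a dimension-free rate for the Gibbs sampler on strongly convex energies whose nonsmooth, nonseparable part is Lipschitz in each coordinate. It needs no monotonicity, sparsity or weak interaction. For 4-neighbor ROF its constant is optimal up to a universal factor. Theorem 3.2 deduces convergence to the minimizer. Theorem 4.2 shows that vanishing perturbations of the pixel values must depend on the data to achieve this.

The closest earlier work is by Ascolani, Lavenant and Zanella [8]. They proved entropy contraction when the energy is smooth apart from a separable term, which is the case $J=0$ below. There coordinate descent itself converges, and their proof follows its analysis. Smoothing TV makes their constant blow up as the smoothing is removed.

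For nonsmooth targets, the Gibbs sampling bounds of [9, 10, 11] require a number of sweeps polynomial in $n$. The proximal samplers of [12, 13] depend on the squared Euclidean Lipschitz constant. For TV denoising this gives order $n$ evaluations of the energy, hence order $n^2$ operations, up to logarithms. The bounds for the Langevin methods of [14, 15] are polynomial in $1/\varepsilon$, and the dimension-independent rate of [16] concerns a smoothed TV posterior. We obtain $O(n\log(n/\varepsilon))$ one-pixel draws for the unsmoothed denoising posterior, for every fixed $\lambda$ and $T$.

## 2. The main theorem

We consider energies on $\mathbb R^n$ of the form

$$E(x)=J(x)+G(x)+\sum_{i=1}^nF_i(x_i),\tag{2.1}$$

under the following assumptions, for all $x$, $t$ and $i$.

* **(A1)** $J$ is convex and $|J(x+te_i)-J(x)|\le L|t|$.
* **(A2)** $G$ is differentiable, $G-\frac\mu2|x|^2$ is convex, and $|\partial_iG(x+te_i)-\partial_iG(x)|\le M|t|$.
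* **(A3)** $F_i:\mathbb R\to(-\infty,\infty]$ is convex, lower semicontinuous, and finite on some open interval.

Put $V=J+G$. A *coloring* is a partition $C_1,\dots,C_q$ of the coordinates such that, with the coordinates outside $C_c$ fixed, $V$ is a sum of functions of single coordinates in $C_c$. The partition into singletons is always a coloring. Let $P_c$ be the Markov kernel that redraws the coordinates in $C_c$ from their conditional law under $\pi_T$. These are independent one-dimensional draws.

A *sweep* consists of $q$ such steps with independent, uniformly chosen colors. It makes $n$ draws on average. If $q=2$, we also allow the checkerboard sweep, $P_1$ followed by $P_2$. We write $H(\nu|\pi)=\int\log(d\nu/d\pi)\,d\nu$ and identify measures with their densities.

**THEOREM 2.1.** *Assume (A1)–(A3) with $\mu>0$. Let $\pi=\pi_T$ and*

$$K=K(T)=\frac{40}{\mu}\Big(M+\frac{L^2}{T}\Big).$$

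*Then for every coloring and every probability measure $\nu$ with $H(\nu|\pi)<\infty$,*

$$H(\nu|\pi)\le K\sum_{c=1}^q\big[H(\nu|\pi)-H(\nu P_c|\pi)\big].\tag{2.2}$$

*Consequently, the law $\nu_k$ after $k$ sweeps satisfies $H(\nu_k|\pi)\le e^{-k/K}H(\nu_0|\pi)$.*

As in [8], we use a triangular transport map to split the entropy among the coordinates. The new part is the resulting one-dimensional inequality. At a kink, the change in $J'$ cannot be bounded in $L^2$ by $\sqrt H$. We bound it in a weighted $L^1$ norm instead, and pair this with a pointwise bound for increasing maps.

In the next two lemmas $n=1$, $T=\mu=1$, and $J,G,F$ are smooth with bounded second derivatives. Let $\Phi$ be the distribution function of $\pi$, and put

$$\sigma=\sqrt{\Phi(1-\Phi)}.$$

We write $\langle\cdot\rangle$ for integration against $\pi$, $\|\cdot\|$ for the norm of $L^2(\pi)$, and $t_-=\max(-t,0)$.

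Call a $C^1$ map $B(y)=y+b(y)$ *admissible* if $B'>0$, $b\in L^2(\pi)$ and $\log B'\in L^1(\pi)$. Integration by parts gives $\langle b'\rangle=\langle E'b\rangle$. Indeed, $b\pi$ is integrable, so the boundary terms vanish along a sequence of intervals, and monotone convergence applies to $1+b'$. Hence

$$\begin{aligned}D(B)&:=\langle F(B)-F+V'b-\log B'\rangle\\&=\langle F(B)-F-F'b\rangle+\langle b'-\log(1+b')\rangle\ \ge\ \tfrac12\|(b')_-\|^2.\end{aligned}\tag{2.3}$$

This expansion goes back to Talagrand [17].

**LEMMA 2.2.** *If $B$ is admissible, then $\sigma(y)|b(y)|\le\|b\|+2\sqrt{D(B)}$ for every $y$.*

*Proof.* To the right of the minimizer of $E$ we have $E(y+s)\ge E(y)+s^2/2$ for $s\ge0$. So there

$$1-\Phi(y)\le\pi(y)\int_0^\infty e^{-s^2/2}\,ds\le\sqrt2\,\pi(y).$$

To the left, the same bound holds for $\Phi(y)$. Thus $\sigma^2\le\sqrt2\,\pi$ everywhere.

Suppose $b(y)>0$. Differentiating the square of the positive part of $b$ gives, for $s>y$,

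$$b(y)^2\le b(s)^2+2\int_y^s|b|\,(b')_-\,dr.$$

Multiply by $\Phi(y)\pi(s)$ and integrate over $s>y$. Since $\Phi(y)\le\Phi(r)$ for $r\ge y$,

$$\sigma(y)^2b(y)^2\le\|b\|^2+2\int_y^\infty\sigma^2|b|\,(b')_-\,dr\le\big(\|b\|+\sqrt2\,\|(b')_-\|\big)^2.$$

Now use (2.3). If $b(y)<0$, use the negative part of $b$ and integrate over $s<y$. □

**LEMMA 2.3.** *Let $\nu$ be a probability density such that $\nu/\pi$ is continuous and lies between two positive constants. Let $S$ be $C^1$, with $S'>0$, $S\in L^2(\nu)$ and $\log S'\in L^1(\nu)$. Then*

$$\int\Big[\log S'-V'(x)(S-x)-F(S)+F(x)-\tfrac12(S-x)^2\Big]d\nu\le40(M+L^2)\,H(\nu|\pi).\tag{2.4}$$

*Proof.* Write $H=H(\nu|\pi)$ and let $\Psi$ be the distribution function of $\nu$. The map $A=\Psi^{-1}\circ\Phi$ sends $\pi$ to $\nu$ and satisfies $\nu(A)A'=\pi$. Since $\log\pi$ and $\log\nu$ grow at most quadratically, $A$ is admissible. So is $B=S\circ A$. Write $A=y+a$ and $B=y+b$.

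Changing variables, we have

$$H=\langle E(A)-E-\log A'\rangle=D(A)+\langle V(A)-V-V'a\rangle.$$

The last integrand is at least $G(A)-G-G'a$. Since $1\le G''\le M$, this is at least $a^2/2$ and also at least $(G'(A)-G')^2/(2M)$. Therefore

$$D(A)+\tfrac12\|a\|^2\le H,\qquad\|G'(A)-G'\|\le\sqrt{2MH}.\tag{2.5}$$

Put $r=\|b-a\|$ and $s=\sqrt{D(B)}$. The substitution $x=A(y)$ shows that the left side of (2.4) equals

$$D(A)-s^2-\tfrac12r^2+\big\langle(V'-V'(A))(b-a)\big\rangle.\tag{2.6}$$

By (2.5), $G$ contributes at most $\sqrt{2MH}\,r$ to the last term.

We turn to $J$. Lemma 2.2, applied to $A$ and to $B$, and then (2.5) give

$$\sigma|b-a|\le r+2s+2\|a\|+2\sqrt{D(A)}\le r+2s+\sqrt{12H}.\tag{2.7}$$

A point $z$ lies between $y$ and $A(y)$ exactly when $y$ lies between $z$ and $A^{-1}(z)$. Also $\Phi(A^{-1}(z))=\Psi(z)$. By Fubini's theorem,

$$\Big\langle\frac{|J'(A)-J'|}{\sigma}\Big\rangle=\int J''(z)\left|\int_{\Phi(z)}^{\Psi(z)}\frac{dp}{\sqrt{p(1-p)}}\right|dz=2\int J''(z)\,\theta(z)\,dz,$$

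where $\theta=|\arcsin\sqrt\Psi-\arcsin\sqrt\Phi|$. The Cauchy–Schwarz inequality on each side of $z$, followed by Jensen's inequality, yields

$$e^{-\theta^2/2}\ge\cos\theta=\sqrt{\Phi\Psi}+\sqrt{(1-\Phi)(1-\Psi)}\ge\int\sqrt{\pi\nu}\ge e^{-H/2}.$$

So $\theta\le\sqrt H$. Since $\int J''\le2L$, we obtain

$$\big\langle|J'(A)-J'|/\sigma\big\rangle\le4L\sqrt H.\tag{2.8}$$

By (2.7) and (2.8), the quantity (2.6) is at most

$$H-s^2-\tfrac12r^2+\sqrt{2MH}\,r+4L\sqrt H\,\big(r+2s+\sqrt{12H}\big).$$

Maximizing over $r$ and $s$ bounds this by

$$\Big[1+\tfrac12(\sqrt{2M}+4L)^2+16L^2+14L\Big]H\le(8+2M+39L^2)H.$$

As $M\ge1$, this proves (2.4). □

*Proof of Theorem 2.1.* Divide $E$ by $T$ and use the variable $\sqrt{\mu/T}\,x$. This replaces $L,M,\mu$ by $L/\sqrt{\mu T},\,M/\mu,\,1$. So we may take $T=\mu=1$.

*Case 1: regular data.* Suppose that $J,G,F_i$ are smooth with bounded second derivatives, and that $\nu/\pi$ is continuous and lies between two positive constants.

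Let $S$ be the Knothe–Rosenblatt map from $\nu$ to $\pi$. Its component $S_i$ depends on $x_1,\dots,x_i$. As a function of $x_i$, it is the increasing map from the conditional density $\nu(x_i\,|\,x_1,\dots,x_{i-1})$ to $\pi(\,\cdot\,|\,S_1,\dots,S_{i-1})$. These densities are positive and continuous, and $\partial_iS_i$ is their ratio. Thus

$$\nu(x)=\pi(S(x))\prod_i\partial_iS_i(x).$$

All marginals of $\nu$ and $\pi$ lie between multiples of two Gaussian densities. So $|\log\partial_iS_i|\le C(1+|x|^2+|S|^2)$, which is integrable under $\nu$. Strong convexity of $V$ now gives

$$H(\nu|\pi)=\int\Big[\sum_i\log\partial_iS_i-E(S)+E(x)\Big]d\nu\le\sum_i\int X_i\,d\nu,\tag{2.9}$$

where

$$X_i=\log\partial_iS_i-\partial_iV(x)(S_i-x_i)-F_i(S_i)+F_i(x_i)-\tfrac12(S_i-x_i)^2.$$

For $i\in C_c$, let $N_i=\{j:j<i\text{ or }j\notin C_c\}$. By the definition of a coloring, $\partial_iV$ does not depend on the other coordinates in $C_c$. Hence $X_i$ depends only on $x_i$ and $x_{N_i}$. For the same reason, the law of $x_i$ given $x_{N_i}$ under $\pi$ is proportional to $e^{-E}$ along the $i$th coordinate line.

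We can therefore apply Lemma 2.3 to the conditional laws of $x_i$, for almost every $x_{N_i}$:

$$\int X_i\,d\nu\le K\int H\big(\nu(x_i|x_{N_i})\,\big|\,\pi(x_i|x_{N_i})\big)\,d\nu.$$

Let $\nu^c$ and $\pi^c$ be the marginals on the coordinates outside $C_c$. By the chain rule, the integrals on the right sum over $i\in C_c$ to $H(\nu|\pi)-H(\nu^c|\pi^c)$. Since $H(\nu^c|\pi^c)=H(\nu P_c|\pi)$, (2.9) gives (2.2).

*Case 2: general data.* Rewrite (2.2) as

$$\sum_cH(\nu^c|\pi^c)\le(q-1/K)\,H(\nu|\pi).\tag{2.10}$$

The left side is lower semicontinuous under $L^1$ convergence of $\nu$ and $\pi$. It suffices to approximate in such a way that the right side converges.

For $0<\delta\le1$, replace $F_i$ by its Moreau envelope with parameter $\delta$. Then convolve each term of $E$ with an even, smooth probability kernel supported within distance $\delta$ of the origin. This preserves (A1)–(A3), their constants and the coloring, and makes the second derivatives bounded. The resulting energies converge pointwise to $E$. By Jensen's inequality they have a common strongly convex minorant, namely $V$ plus the envelopes with parameter $1$. So their Gibbs measures $\pi_{(\delta)}$ converge to $\pi$ in $L^1$.

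Let $\varphi$ be continuous and lie between two positive constants. Apply Case 1 to the normalization of $\varphi\pi_{(\delta)}$ and let $\delta\to0$. This proves (2.10) for $\nu\propto\varphi\pi$. For general $\nu$, truncate $\nu/\pi$ above and below, and approximate the truncation in $L^1(\pi)$ by continuous functions with the same bounds. The right side converges by dominated convergence. This proves (2.2).

Finally, by (2.2) and the convexity of $H$, a step with a random color multiplies $H$ by at most $1-1/(qK)$. So $q$ steps multiply it by at most $e^{-1/K}$. For a checkerboard sweep, apply (2.2) to $\nu P_1$. The term $c=1$ vanishes, so

$$H(\nu P_1P_2|\pi)\le(1-1/K)H(\nu P_1|\pi)\le e^{-1/K}H(\nu|\pi).\qquad\square$$

Strong convexity can be replaced by a functional inequality. We use the method of conditioning on a Gaussian observation [18, 19].

**THEOREM 2.4.** *Assume (A1)–(A3) with $\mu=0$, and suppose $Z_T<\infty$. Let $\pi=\pi_T$, $\alpha>0$ and $K=80\big(1+(M/T+L^2/T^2)/\alpha\big)$.*

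*(i) If $\operatorname{Ent}_\pi(g^2)\le\frac2\alpha\int|\nabla g|^2d\pi$ for all smooth $g$, then (2.2) holds.*

*(ii) If $\operatorname{Var}_\pi g\le\frac1\alpha\int|\nabla g|^2d\pi$ for all smooth $g$, then every $g\in L^2(\pi)$ satisfies*

$$\operatorname{Var}_\pi g\le K\sum_c\|g-P_cg\|_{L^2(\pi)}^2.\tag{2.11}$$

*Proof.* Take $T=1$. Let $Y=X+Z$, where $Z$ is independent of $X$ with law $\gamma=N(0,I/\alpha)$. If $X\sim\pi$, its law $\pi^y$ given $Y=y$ has energy $E+\frac\alpha2|x-y|^2$. By Theorem 2.1, $\pi^y$ satisfies (2.2) with constant $K/2$.

We use the forward-step estimates of [19]. Under the hypothesis of (i), $H(\nu*\gamma|\pi*\gamma)\le\frac12H(\nu|\pi)$. Under that of (ii), the same holds for the $\chi^2$ divergence.

For (i), let $h(\cdot)$ be the relative entropy between the laws of the indicated variables under $X\sim\nu$ and under $X\sim\pi$. Let $X^c$ denote the coordinates outside $C_c$. Note that $h(X,Y)=h(X)$. Averaging (2.2) for $\pi^y$ over $y$ and using the chain rule gives

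$$\tfrac12h(X)\le h(X)-h(Y)\le\frac K2\sum_c\big[h(X)-h(X^c,Y)\big]\le\frac K2\sum_c\big[h(X)-h(X^c)\big].$$

For (ii), observe first that (2.2) implies (2.11) with the same constant. To see this, take $\nu=(1+tg)\pi$ with $g$ bounded and centered, and let $t\to0$. The $\chi^2$ estimate says that $\operatorname{Var}\mathbb E[g|Y]\le\frac12\operatorname{Var}g$. Hence

$$\tfrac12\operatorname{Var}g\le\mathbb E\operatorname{Var}(g|Y)\le\frac K2\sum_c\mathbb E\operatorname{Var}(g|X^c,Y)\le\frac K2\sum_c\mathbb E\operatorname{Var}(g|X^c).\qquad\square$$

## 3. Applications

**3.1. Sampling TV posteriors.** For (1.2), the one-pixel draw uses the same numbers as the median formula. Set $v_0=-\infty$ and $v_{d+1}=\infty$. On $(v_m,v_{m+1})$, the function minimized in (1.1) equals $\lambda(x-p_m)^2+c_m$, where

$$c_m=\sum_{j>m}w_jv_j-\sum_{j\le m}w_jv_j+\lambda(f^2-p_m^2).$$

The draw is as follows:

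1. Choose $m$ with probability proportional to $e^{-c_m/T}\int_{v_m}^{v_{m+1}}e^{-\lambda(x-p_m)^2/T}dx$.
2. Draw from $N(p_m,T/(2\lambda))$ conditioned on $(v_m,v_{m+1})$.

This is a small perturbation of the median $x_{opt}$. Integration by parts gives $\mathbb E[(x-x_{opt})E'(x)]=T$, so $\mathbb E(x-x_{opt})^2\le T/(2\lambda)$. For other convex $J$, the draws can be made by one-dimensional rejection sampling [20].

**COROLLARY 3.1.** *Let $E(u)=J(u)+\lambda|u-f|^2$ with $J$ satisfying (A1). Start from $\nu_0=N(f,\frac T{2\lambda}I)$. Then for every $f$,*

$$H(\nu_k|\pi_T)\le\frac{nL^2}{4\lambda T}\,e^{-k/K},\qquad K=40\Big(1+\frac{L^2}{2\lambda T}\Big).$$

*For fixed $L,\lambda,T$, the total variation distance to $\pi_T$ is at most $\varepsilon$ after $O(\log(n/\varepsilon))$ sweeps.*

*Proof.* Here $M=\mu=2\lambda$. The function $J$ is $L\sqrt n$-Lipschitz in the Euclidean norm. Writing $\bar J=\int J\,d\nu_0$, Gaussian concentration gives

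$$H(\nu_0|\pi_T)=\log\int e^{-(J-\bar J)/T}d\nu_0\le\frac12\cdot\frac T{2\lambda}\cdot\frac{nL^2}{T^2}.$$

Apply Theorem 2.1 and Pinsker's inequality. □

The corollary covers the following regularizers.

| Regularizer | $L$ | Coloring |
|---|---|---|
| 4-neighbor TV | $4$ | checkerboard |
| 8- and 16-neighbor TV, nonlocal TV [1] | $\max_i\sum_jw_{ij}$ | any proper graph coloring |
| Isotropic TV with forward differences | $2+\sqrt2$ | pixel $(i,j)$ has color $i-j$ mod $3$ |
| $\lVert Wu\rVert_1$ for any matrix $W$ | $\max_i\lVert We_i\rVert_1$ | singletons |

Nonlocal weights may be computed from $f$, since $f$ is fixed.

**3.2. Solving ROF.** We now lower the temperature geometrically, as in simulated annealing for convex problems [21]. Put $T_m=2^{-m}T_0$. The algorithm is:

> for $m=1,2,\dots$, perform $\lceil2K(T_m)\rceil$ sweeps at temperature $T_m$.

**THEOREM 3.2.** *Assume (A1)–(A3) with $\mu>0$, and suppose $H(\nu_0|\pi_{T_0})\le n$. Then the iterates converge almost surely to the minimizer $u^*$ of $E$. At the end of stage $m$,*

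$$\tfrac1n\,\mathbb E\big[E(u)-E(u^*)\big]\le4T_m,\qquad\tfrac1n\,\mathbb E|u-u^*|^2\le8T_m/\mu,$$

*and at most $81mM/\mu+160L^2/(\mu T_m)$ sweeps have been made.*

*Proof.* We may assume $u^*=0$ and $E(0)=0$. By convexity $E(2x)\ge2E(x)$, so $Z_{2T}\le2^nZ_T$. Equivalently,

$$\int e^{E/(2T)}d\pi_T\le2^n.\tag{3.1}$$

Suppose $H(\nu|\pi_T)\le n$. The variational formula for entropy and (3.1) give

$$\int E\,d\nu\le2T(n+n\log2)\le4nT.$$

Since $Z_{T/2}\le Z_T$, it follows that

$$H(\nu|\pi_{T/2})\le H(\nu|\pi_T)+\frac1T\int E\,d\nu\le5n.$$

By Theorem 2.1, the next stage reduces this to at most $5e^{-2}n\le n$. The energy bound follows by induction, and strong convexity gives the second bound. Summing the stage lengths gives the number of sweeps.

For almost sure convergence, fix $n$ and $\varepsilon>0$. Let $\mathcal B_m$ be the event that $E(u)>\varepsilon$ at some time during stage $m$. This stage has $O(2^m)$ steps. If it were started from $\pi_{T_m}$, then by (3.1) the event would have probability

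$$\beta_m\le O(2^m)\,e^{-\varepsilon/(2T_m)}.$$

The actual law of the path has relative entropy at most $5n$ with respect to that stationary law. So for large $m$,

$$\mathbb P(\mathcal B_m)\le\frac{5n+\log2}{\log(1/\beta_m)}=O(2^{-m}).$$

The Borel–Cantelli lemma and strong convexity finish the proof. □

For the energies of Corollary 3.1, take $T_0=L^2/(2\lambda)$ and the Gaussian start given there. Then $H(\nu_0|\pi_{T_0})\le n/2$. If a stage ends after $k$ sweeps in total, then $k\le201\cdot2^m$, and so

$$\frac1n\,\mathbb E|u-u^*|^2\le\frac{402\,L^2}{\lambda^2k}.$$

This bound depends on neither the image nor its size.

REMARK 3.1. Accelerated primal-dual methods minimize ROF faster [22]. Theorem 3.2 shows that the pixel-by-pixel method can be repaired without dual variables or smoothing. Our improvement over known complexity bounds concerns sampling.

**3.3. Deblurring.** Let $E=J+G$ with $G(u)=\lambda|Ru-f|^2+\gamma|u|^2$, where $R$ is a matrix and $\gamma\ge0$. Then

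$$M=2\lambda\max_i|Re_i|^2+2\gamma,\qquad\mu=2\lambda\min_{|x|=1}|Rx|^2+2\gamma.$$

If $\mu>0$, Theorem 2.1 applies. We can start near any image $x^0$, from $\nu_0=N(x^0,s^2I)$ with $s^{-2}=M/T+L^2/T^2$. Then

$$H(\nu_0|\pi_T)\le\frac{E(x^0)-\min E}{T}+n\log K.$$

To check this, take $T=1$. Adding the noise one coordinate at a time gives $\int E\,d\nu_0\le E(x^0)+n(Ls+Ms^2/2)$. Strong convexity gives $\log Z_1+\int\nu_0\log\nu_0\le-\min E-\frac n2-\frac n2\log(\mu s^2)$. The sum of these two bounds proves the claim.

If $\mu=0$ and the posterior is proper, Theorem 2.4(ii) still gives a spectral gap. By Klartag's theorem [23], its hypothesis holds with $1/\alpha\le C\log(n+1)\|\operatorname{Cov}\pi_T\|_{op}$, where $C$ is universal. In this case we do not claim a rate independent of $n$.

## 4. Negative results

We first show that the constant in Theorem 2.1 has the right order. For 4-neighbor ROF with unit weights it equals $40+320/(\lambda T)$.

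**PROPOSITION 4.1.** *For 4-neighbor ROF with unit weights and $f=0$, on any grid with at least two pixels, (2.2) fails if $K<\max\{1,1/(4\lambda T)\}$.*

*Proof.* We test (2.11), which follows from (2.2). The choice $g=u_1$ gives $K\ge1$.

Now take $g=\sum_iu_i$. Since TV is unchanged by adding a constant, $g$ is Gaussian with variance $nT/(2\lambda)$. For neighbors $i,j$, the density of $u_i-u_j$ is $e^{-|t|/T}$ times an even function that is log-concave by Prékopa's theorem. This factor decreases with $|t|$, so $\mathbb E(u_i-u_j)^2\le2T^2$. Thus

$$\sum_c\|g-P_cg\|^2=\sum_i\mathbb E\operatorname{Var}(u_i\,|\,u_j,\ j\ne i)\le2nT^2,$$

and $K\ge1/(4\lambda T)$. □

We next consider adding vanishing noise to the pixel values or to the data. Let $\mathcal M_i(u;f)$ be the image obtained from $u$ by applying (1.1) at pixel $i$. Fix a sequence $(i_k)$ that visits every pixel infinitely often. Fix vectors $\xi^k,\eta^k\in\mathbb R^n$ tending to zero, however slowly. Define

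$$u^{k+1}=\mathcal M_{i_k}(u^k+\xi^k;\,f+\eta^k),\tag{4.1}$$

where $u^0$ is either $f$ or a fixed image.

**THEOREM 4.2.** *On any finite weighted graph, the set of $f\in\mathbb R^n$ such that the minimizer $u^*$ of (1.2) has two equal neighbors and (4.1) converges to $u^*$ has Lebesgue measure zero.*

*Proof.* Let $\Omega$ be the finite set of numbers $\frac1{2\lambda}\sum_e\epsilon_ew_e$, where $e$ runs over the edges and $\epsilon_e\in\{-1,0,1\}$. Take $f$ in the set in question. Let $A$ be a maximal connected set on which $u^*$ has a constant value $t$, with $|A|\ge2$. Differentiating $E$ in the direction $\mathbf 1_A$ gives

$$|A|\,t=\sum_{i\in A}f_i+\omega\quad\text{for some }\omega\in\Omega.\tag{4.2}$$

After discarding finitely many hyperplanes of data, we have $t\ne f_i+\omega'$ for all $i\in A$ and $\omega'\in\Omega$.

Choose an open interval $I\ni t$ with rational endpoints. We require its closure to contain none of these numbers $f_i+\omega'$, and no value $u_j^*$ at an outside neighbor $j$ of $A$. Choose $k_0$ with $i_{k_0}\in A$ so large that, for all $k\ge k_0$:

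* $u_i^k$ and $u_i^k+\xi_i^k$ lie in $I$ for $i\in A$;
* each $f_i+\eta_i^k+\omega'$ with $i\in A$, and each $u_j^k+\xi_j^k$ with $j$ an outside neighbor of $A$, lies on the same side of $I$ as its limit.

By (1.1) and induction, each $u_j^{k_0}$ has the form $f_s+\kappa$ or $\kappa$, where $\kappa$ belongs to a finite set independent of $f$. Call the *record* of $f$ the list of $A,\omega,I,k_0$, the sides just described, and these expressions. There are countably many records, and the data compatible with a given record form a Borel set. We show that this set is null.

Consider an update of a pixel $i\in A$ at a time $k\ge k_0$. At $x\in I$, the right derivative of the function being minimized is $2\lambda(x-f_i-\eta_i^k-\omega')$ for some $\omega'\in\Omega$. Here $\omega'$ is determined by $x$, the record, and the values $u_j^k$ for $j\in A\setminus\{i\}$. Given $\omega'$, the record also determines the sign of the derivative. The new value lies in $I$, so it is the point where this sign changes.

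Hence, for a given record, the trajectory on $A$ after time $k_0$ is determined by the $|A|-1$ numbers $u_j^{k_0}$, $j\in A\setminus\{i_{k_0}\}$. These involve at most $|A|-1$ coordinates of $f$. Choose $l\in A$ outside those coordinates.

Two data with this record that differ only in $f_l$ have the same limit $t$. By (4.2) they are equal. So every line parallel to $e_l$ meets the set at most once, and Fubini's theorem shows that it is null. □

REMARK 4.1. By Fubini's theorem again, the result extends to random orders and perturbations that are independent of $f$ and almost surely satisfy the assumptions above. For almost every $f$ whose minimizer has two equal neighbors, the probability of converging to it is zero. The draw in Section 3.1 escapes this obstruction because its law depends on the values of the $p_m$, even when the median does not.

## 5. Conclusion

A Lipschitz nonsmooth term can stop coordinate descent, but for strongly convex energies it only adds a term of order $L^2/(\mu T)$ to the constant governing the Gibbs sampler, in any dimension. For fixed parameters, this gives TV denoising samplers with nearly linear cost in one-pixel draws. It also gives a perturbation of the Li–Osher median iteration that converges to the ROF minimizer. We have not treated entropy contraction for a fixed cyclic order with more than two colors, or hard constraints that couple several coordinates.
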